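\documentclass[a4paper,twoside]{article}
\usepackage{natbib}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{theorem}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemme}[theo]{Lemma}
{\theorembodyfont{\upshape}
\newtheorem{definition}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}}

\def\demo{\noindent\textsc{Proof}\par}
\def\findem{\hfill$\square$\vskip 13pt}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\eps{\varepsilon}
\def\le{\leqslant}
\def\ge{\geqslant}
\def\cvp{\xrightarrow{\P}}
\def\cvl{\xrightarrow{\mathcal{L}}}

\title{Convergence of values in optimal stopping for Markov approximations:\\ the critical dimension is two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent
\textbf{Abstract:} Let $(X^n)$ be time-homogeneous Markov processes converging in law to a continuous process $X$. In the plane, suppose that the $X^n$ are diffusions, walks on planar graphs, or uniformly elliptic lattice chains of bounded range. Suppose also that $X$ has a crossing property, which holds for every diffusion satisfying H\"ormander's condition. We prove that the values in optimal stopping then converge, with no hypothesis on filtrations and no convergence of generators. For a non-deterministic limit diffusion with analytic coefficients, started at a point, H\"ormander's condition is also necessary. For a Brownian limit and Lipschitz rewards, the error is bounded by a power of the Prokhorov distance. In dimension three or more, by contrast, every continuous process is a limit of uniformly elliptic diffusions whose values tend to the value of a prophet. As an application, convergence in law to a nondegenerate diffusion implies convergence of values for recombining binomial trees, but not for trinomial trees.


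\section{Introduction}

Let $X$ be a continuous process in $\R^d$, indexed by $[0,T]$. Write $\F^X$ for its natural filtration and $\F$ for the right-continuous version of $\F^X$. To a bounded continuous reward $\gamma:[0,T]\times\R^d\to\R$ we attach the numbers
$$\Gamma(\gamma)=\sup_{\tau}\E[\gamma(\tau,X_\tau)],\qquad \Pi(\gamma)=\E\Big[\sup_{t\le T}\gamma(t,X_t)\Big],$$
where $\tau$ runs over the $\F$ stopping times bounded by $T$. The first is the value in optimal stopping. The second is the value of a prophet, who knows the whole path.

Suppose that $X^n\cvl X$, and let $\Gamma_n(\gamma)$ be the value for $X^n$ in its own filtration. A small perturbation of a path can reveal its future, so in general one can only say that the limit points of $\Gamma_n(\gamma)$ lie between $\Gamma(\gamma)$ and $\Pi(\gamma)$. To obtain $\Gamma_n\to\Gamma$, \citet{Aldous81} and \citet{LP} assume forms of extended convergence. \citet{Toldo} and \citet{CT} assume inclusion or convergence of the filtrations. A condition on information cannot be avoided: for continuous limits, convergence of the values of all path-dependent rewards is equivalent to adapted weak convergence \citep{BBPSZ}, as it is in discrete time \citep{BBBE}.

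It remains to check such a condition, and this is done from the dynamics of $X^n$. One uses for instance independent increments \citep{CMS}, local consistency of a scheme \citep{AK,KD}, uniformly Lipschitz coefficients \citep{BKR}, or regularity of kernels and densities \citep{BLPW,AHP}.

The approximations used in practice are Markov processes. We ask whether the Markov property alone is enough, and we find that the answer depends on the dimension. In the plane, for a large class of limits, convergence of filtrations is a \emph{consequence} of convergence of the processes (Theorem \ref{main}). Among non-deterministic diffusions with analytic coefficients, the limits for which the values always converge are exactly those that satisfy H\"ormander's condition (Theorem \ref{horm}). In dimension three, no non-deterministic limit with trivial $\F_0$ has this property (Theorem \ref{three}). Time counts as one dimension if the approximations are not time-homogeneous.

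The main idea is the following. For a Markov process, the prediction of the future is a function of the present state. Two trajectories which visit the same point, even at different times, make the same prediction there. Moreover, a prediction is nearly a bounded martingale, so it is nearly constant on most short time intervals. Now two paths in the plane can cross in a way that no small perturbation removes. If two possible futures of $X$ cross immediately, then the trajectories of $X^n$ close to them must meet, and so they carry the same information.

Crossing arguments have two close precedents. \citet{Lowther} uses them on the line to show that limits of diffusions are strong Markov, under a one-sided Lipschitz bound on the drifts. He also conjectures that in dimension three any process is a finite-dimensional limit of homogeneous martingale diffusions, a different question from the one treated here. \citet{YY} show that on a planar graph, convergence of the walk to Brownian motion from a single vertex implies convergence of the Poisson kernels. They observe that this fails for a non-planar chain which selects its exit half-plane at time zero, and our counterexamples develop that observation. Our argument requires no control of the drifts, does not use conformal invariance, and applies to degenerate limits.

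Section \ref{statements} contains the statements. We prove convergence of filtrations in Section \ref{secfilt} and convergence of values in Section \ref{secval}. Section \ref{seccross} gives criteria for the crossing property, Section \ref{secneg} the counterexamples, and Section \ref{secrate} a rate of convergence. Section \ref{appl} applies the results to discretizations and to financial models.

Throughout, $\sigma$-fields are completed, $\|\cdot\|$ is the uniform norm on $[0,T]$, and $\theta_tw=w(t+\cdot)$. The approximating processes are indexed by $\R_+$ and carry their right-continuous natural filtrations $\F^n$. Their convergence is only required on $[0,T]$, for the Skorokhod topology. As the limit is continuous, $X^n\cvp X$ means that $\|X^n-X\|\cvp0$.


\section{Statement of the results}
\label{statements}

We first describe the approximations.

\begin{definition}
\label{planar}
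A \emph{planar Markov process} is a time-homogeneous Markov process $Z$ on a Borel subset of $\R^2$, with Borel transition laws $(\P_x)$ and any initial law, of one of the following kinds.
\begin{itemize}
\item[(a)] $Z$ is strong Markov and has continuous paths.
\item[(b)] $Z$ is a non-explosive continuous-time chain which jumps along the edges of a graph embedded in the plane with straight edges.
\item[(c)] $Z$ is a chain with kernel $p$, which moves at the multiples of a time step $h>0$. There is an integer $K\ge1$ such that, whenever the segments $[x,y]$ and $[x',y']$ of two allowed moves meet, one can find $z\in\{x,y\}$, $z'\in\{x',y'\}$ and $0\le k,k'\le K$ for which the measure $p^k(z,\cdot)\wedge p^{k'}(z',\cdot)$ has mass at least $1/K$.
\end{itemize}
In cases (a) and (b) we put $h=0$ and $K=1$. A \emph{planar approximation} of $X$ is a sequence of planar Markov processes $X^n\cvl X$, with a common $K$ and with $h_n\to0$.
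\end{definition}

Every discrete-time chain on a graph as in (b) satisfies (c), with $k=k'=0$. We will see in Section \ref{appl} that uniformly elliptic chains of bounded range on $\Z^2$ also do.

The next property concerns only the law of the limit.

\begin{definition}
Two continuous paths in $\R^2$, defined on compact intervals, \emph{cross} if any two continuous paths sufficiently close to them, in the uniform distance, have intersecting ranges.

The \emph{fork of $X$ at time $t$} is the pair $(X,X')$ of copies of $X$ which agree on $[0,t]$ and are conditionally independent given this common past. We call $X$ a \emph{crossing process} if, for almost every $t$, the fork at $t$ almost surely satisfies the following alternative: either $X=X'$, or the restrictions of $X$ and $X'$ to $[t,t+\delta]$ cross for every $\delta\in(0,T-t]$.
\end{definition}

Crossing is an open condition on a pair of paths. It is preserved when the paths are extended, reparametrized, or mapped by a homeomorphism between open sets of the plane.

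Following \citet{Hoover} and \citet{CMS}, we write $\F^n\xrightarrow{w}\F$ when the martingales $\P[A|\F^n_\cdot]$ tend to $\P[A|\F_\cdot]$ in probability, for the Skorokhod topology, for each $A\in\F_T$. Here is our main result.

\begin{theo}
\label{main}
Let $X$ be a continuous crossing process and $(X^n)$ a planar approximation of $X$. Then $\Gamma_n(\gamma)\to\Gamma(\gamma)$ for every bounded continuous $\gamma$.

Suppose moreover that $X^n\cvp X$. Then, for all $t$ outside a countable set,
\begin{equation}
\label{fixed}
\E[\xi|\F^n_t]\xrightarrow{L^2}\E[\xi|\F_t]\qquad\text{for every }\xi\in L^2(\F_T).
\end{equation}
If in addition $\F_0=\F^X_0$ and all $\F$ martingales are continuous, then $\F^n\xrightarrow{w}\F$.
\end{theo}

Now let $V_0,\dots,V_m$ be smooth vector fields on an open subset of $\R^2$, and let $X$ solve on $[0,T]$, without explosion, the Stratonovich equation
\begin{equation}
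\label{sde}
dX_t=V_0(X_t)\,dt+\sum_{i=1}^mV_i(X_t)\circ dW^i_t,\qquad X_0=x_0.
\end{equation}
The \emph{rank} at $x$ is the dimension of the space spanned at $x$ by $V_0,\dots,V_m$ and their iterated brackets. H\"ormander's condition is that the rank be two. Note that $V_0$ itself is counted.

\begin{theo}
\label{horm}
If the rank at $X_t$ is two for $dt\otimes\P$ almost every $(t,\omega)$, then $X$ is a crossing process. If the $V_i$ are real analytic, the following are equivalent:
\begin{itemize}
\item[i)] $\Gamma_n(\gamma)\to\Gamma(\gamma)$ for every planar approximation and every bounded continuous $\gamma$;
\item[ii)] $X$ is a crossing process;
\item[iii)] the rank at $x_0$ is two, or $X$ is deterministic.
\end{itemize}
\end{theo}

In higher dimension the failure is as large as it can be.

\begin{theo}
\label{three}
Let $X$ be any continuous process in $\R^d$, $d\ge3$. There is a sequence $X^n\cvl X$, with finitely supported initial laws, such that $\Gamma_n(\gamma)\to\Pi(\gamma)$ for every bounded continuous $\gamma$. It can be chosen of either of the following kinds:
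\begin{itemize}
\item[-] solutions of $dX^n_t=b_n(X^n_t)\,dt+dW_t$, with $b_n$ smooth and compactly supported;
\item[-] time-homogeneous nearest-neighbour chains on lattices $a_n\Z^d$, whose transition probabilities tend uniformly to $1/(2d)$.
\end{itemize}
If $\F_0$ is trivial and $X$ is not deterministic, then $\Pi(\gamma)>\Gamma(\gamma)$ for some $\gamma$.
\end{theo}

Finally, Theorem \ref{main} has a quantitative form for Brownian motion.

\begin{theo}
\label{rate}
There are an absolute constant $\alpha>0$ and a constant $C=C(K,T)$ with the following property. Let $Z$ be a planar Markov process with $h\le\eps$, which can be coupled with a planar Brownian motion $B$ so that $\P[\|Z-B\|>\eps]\le\eps$. Then, for every $1$-Lipschitz $\gamma$ with $|\gamma|\le1$, the values for $Z$ and $B$ satisfy
$$|\Gamma^Z(\gamma)-\Gamma^B(\gamma)|\le C\eps^\alpha.$$
\end{theo}

The coupling need not respect any filtration. By Strassen's theorem, it exists as soon as $\eps$ exceeds the Prokhorov distance of the two laws for the uniform norm. We do not try to optimize $\alpha$.


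\section{Proof of the convergence of filtrations}
\label{secfilt}

\subsection{Predictions along trajectories that meet}

Let $Z$ be a planar Markov process, with filtration $\G$. The \emph{trace} of $Z$ on $[t,t+\delta]$ is the set of points visited during this interval, together with the segments of the jumps made in $(t,t+\delta]$. By running along each segment just before the jump, we see that the trace is the range of a continuous path whose distance to $Z$ is at most the size of the largest jump.

\begin{lemme}
\label{osc}
Let $F$ be a Borel functional on paths, with $|F|\le1$ and $|F(\theta_sw)-F(\theta_tw)|\le L|s-t|$, where $L\ge1$. Put $u(x)=\E_x[F(Z)]$. Then
\begin{equation}
\label{markov}
\big|u(Z_t)-\E[F(\theta_tZ)|\G_t]\big|\le Lh.
\end{equation}
For every $\delta>0$ with $\delta\ge Kh$, there is a measurable process $\rho\ge0$ such that
$$\int_0^T\E[\rho_t^2]\,dt\le C(K,T)\,L\delta,$$
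and such that, whenever the traces of $Z(\omega)$ on $[t,t+\delta]$ and of $Z(\omega')$ on $[t',t'+\delta]$ meet,
\begin{equation}
\label{contact}
|u(Z_t(\omega))-u(Z_{t'}(\omega'))|\le\rho_t(\omega)+\rho_{t'}(\omega').
\end{equation}
\end{lemme}

\demo
Put $U_t=u(Z_t)$ and $\Phi_t=F(\theta_tZ)$. In cases (a) and (b), the strong Markov property shows that $U$ is the optional projection of the bounded continuous process $\Phi$. Hence $U$ is almost surely c\`adl\`ag \citep[VI.47]{DM}. In case (c), $U_t=\E[\Phi_{h\lfloor t/h\rfloor}|\G_t]$. This proves (\ref{markov}).

Fix $t$, and let $N_s=\E[\Phi_t|\G_s]$. Almost surely, $|U_s-N_s|\le3L\delta$ for all $s\in[t,t+2\delta]$. Put
$$R_t=\sup_{t\le s\le t+2\delta}|U_s-U_t|\le2.$$
Doob's inequality gives, with absolute constants $C$ and $C'$,
$$\E[R_t^2]\le CL\delta+8\,\E[N_{t+2\delta}^2-N_t^2]\le C'L\delta+8\,\E[U_{t+2\delta}^2-U_t^2].$$
The last term telescopes when we integrate in $t$, so that
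$$\int_0^T\E[R_t^2]\,dt\le C'TL\delta+16\delta.$$
In cases (a) and (b), two traces which meet contain a state visited by both trajectories. We can therefore take $\rho=R$.

In case (c), put $a(x)=\max_{0\le k\le K}\int|u(y)-u(x)|\,p^k(x,dy)$. Let $z,z',k,k'$ be as in Definition \ref{planar}. Integrating the inequality $|u(z)-u(z')|\le|u(z)-u(y)|+|u(y)-u(z')|$ against $p^k(z,\cdot)\wedge p^{k'}(z',\cdot)$, we get
$$|u(z)-u(z')|\le K\big(a(z)+a(z')\big).$$
So (\ref{contact}) holds with $\rho_t=R_t+K\sup_{t\le s\le t+\delta}a(Z_s)$. Since $Kh\le\delta$, we have $a(Z_s)\le2\E[R_t|\G_s]$ for $s\in[t,t+\delta]$. By Doob's inequality again, $\E[\rho_t^2]\le(1+4K)^2\,\E[R_t^2]$.
\findem

\subsection{Convergence at almost every time}

In the rest of this section, $X$ is a crossing process, $(X^n)$ is a planar approximation, and $X^n\cvp X$.

\begin{prop}
\label{key}
Let $0<\eta<\ell<T$ and $s_1,\dots,s_k\in[0,\ell-\eta]$. Let $f$ be Lipschitz with $|f|\le1$, and put
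$$F(w)=\frac1\eta\int_0^\eta f(w_{s_1+r},\dots,w_{s_k+r})\,dr.$$
Then
$$\int_0^{T-\ell}\big\|\E[F(\theta_tX)|\F^n_t]-\E[F(\theta_tX)|\F^X_t]\big\|_{L^2}^2\,dt\longrightarrow0.$$
\end{prop}

\demo
Lemma \ref{osc} applies to $F$ and $X^n$, with $L=\max(1,2/\eta)$. Let $u_n$ be the corresponding function. Take $\zeta$ uniform on $[0,T-\ell]$ and independent of all the processes, and put
$$U^n=u_n(X^n_\zeta),\qquad\Phi=F(\theta_\zeta X),\qquad H=(\zeta,X_{\cdot\wedge\zeta}).$$
We have $F(\theta_\zeta X^n)\to\Phi$ in $L^2$. By (\ref{markov}), it is therefore enough to prove that $U^n\to\E[\Phi|H]$ in $L^2$.

The triples $(U^n,\zeta,X)$ are tight. Consider a subsequence along which their laws converge to a law $\nu$, and write $(U,\zeta,X)$ for a triple with this law.

\medskip
\emph{Step 1: $U$ is still a prediction.} For bounded continuous $g$, (\ref{markov}) gives
$$\E\big[(U^n-F(\theta_\zeta X^n))\,g(U^n,\zeta,X^n_{t_1\wedge\zeta},\dots,X^n_{t_j\wedge\zeta})\big]\longrightarrow0.$$
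Passing to the limit and using a monotone class argument, we obtain
\begin{equation}
\label{pred}
U=\E[\Phi\,|\,U,H].
\end{equation}

\emph{Step 2: crossing futures have close predictions.} Fix $\eps>0$ and $\delta\in(0,\ell)$. For large $n$, let $\rho^n$ be given by Lemma \ref{osc}. Choose $\eps_n\to0$ such that $\P[\|X^n-X\|>\eps_n]\to0$, and put
$$\Omega_n=\{\rho^n_\zeta\le\eps,\ \|X^n-X\|\le\eps_n\}.$$
Then $\liminf\P[\Omega_n]\ge1-C\delta/\eps^2$, where $C$ does not depend on $\eps$ or $\delta$. Along a further subsequence, the tight measures $\nu_n=\P[\{(U^n,\zeta,X)\in\cdot\}\cap\Omega_n]$ converge weakly to a measure $\nu'\le\nu$. The support $\Sigma$ of $\nu'$ satisfies
\begin{equation}
\label{support}
\nu(\Sigma)\ge\nu'(\Sigma)\ge1-C\delta/\eps^2.
\end{equation}

Let $(v,t,w)$ and $(v',t',w')$ be points of $\Sigma$ such that $\theta_tw$ and $\theta_{t'}w'$ cross on $[0,\delta]$. We claim that $|v-v'|\le2\eps$. Take arbitrarily small open neighbourhoods of the two points. For large $n$, both have positive $\nu_n$ measure. So there are two outcomes in $\Omega_n$ for which $(U^n,\zeta,X)$ lies in the first and in the second neighbourhood respectively. On $\Omega_n$, the jumps of $X^n$ before $T$ are at most $2\eps_n$. Hence the trace of $X^n$ on $[\zeta,\zeta+\delta]$ is the range of a continuous path within $3\eps_n$ of $\theta_\zeta X$. By the definition of crossing, the traces of the two outcomes meet. By (\ref{contact}), their values of $U^n$ differ by at most $2\eps$. The claim follows.

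\medskip
\emph{Step 3: $U$ is a function of the past.} Let $(U,\zeta,X)$ and $(U',\zeta,X')$ have law $\nu$, share the same $H$, and be conditionally independent given $H$. Put $\Phi'=F(\theta_\zeta X')$. For almost every $t$, the pair $(X,X')$ given $\zeta=t$ is the fork at $t$. Since $X$ is a crossing process, Step 2 and (\ref{support}) give
$$\P[\,|U-U'|>2\eps,\ X\ne X'\,]\le2C\delta/\eps^2.$$
Let $\delta\to0$ and then $\eps\to0$. We find that almost surely $U=U'$ or $X=X'$. In both cases $(U-U')(\Phi-\Phi')=0$. By conditional independence and then by (\ref{pred}),
$$0=\E[(U-U')(\Phi-\Phi')]=2\,\E\big[(U-\E[U|H])\,\Phi\big]=2\,\E\big[(U-\E[U|H])^2\big].$$
Thus $U=\E[U|H]=\E[\Phi|H]$.

Write $\E[\Phi|H]=\varphi(H)$. The function $\varphi$ depends only on the law of $(\zeta,X)$. Approximating $\varphi(H)$ in $L^2$ by bounded continuous functions of $H$, we get
$$\E[(U^n-\varphi(H))^2]\longrightarrow\E[(U-\varphi(H))^2]=0$$
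along the subsequence. Every subsequence contains one to which this applies, so the whole sequence converges.
\findem

\begin{lemme}
\label{integrated}
For every $\xi\in L^2(\F^X_T)$, we have $\int_0^T\|\E[\xi|\F^n_t]-\E[\xi|\F^X_t]\|_{L^2}^2\,dt\to0$.
\end{lemme}

\demo
Fix $\ell\in(0,T)$. Consider the square integrable functions $\Psi$ of $(t,X)$ on $[0,T-\ell]\times\Omega$ such that $\E[\Psi_t|\F^n_t]\to\E[\Psi_t|\F^X_t]$ in $L^2(dt\otimes\P)$. They form a closed subspace, because conditional expectations are contractions.

Letting $\eta\to0$ in Proposition \ref{key}, we see that this subspace contains $f(X_{t+s_1},\dots,X_{t+s_k})$ for $f$ bounded Lipschitz and $0\le s_i<\ell$. It is stable under multiplication by $g(t,X_{t_1\wedge t},\dots,X_{t_j\wedge t})$ for $g$ bounded and continuous, since the same function of $X^n$ is $\F^n_t$ measurable and converges boundedly in measure. Hence it contains every square integrable function of $(t,X_{\cdot\wedge(t+\ell)})$.

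Let $c<T$ and $\xi\in L^2(\F^X_c)$. Let $[a,b]\subset(0,T)$ with $b-a\le T-c$, and choose $\ell=T-b$. Then $t+\ell\ge c$ on $[a,b]$, so the subspace contains $1_{[a,b]}(t)\,\xi$. Adding up such intervals proves the lemma for $\xi$. These variables are dense in $L^2(\F^X_T)$, because $X$ is continuous.
\findem

\subsection{Convergence at fixed times and uniformly in time}

Let $D=\{t\le T:\F_t=\F^X_t\}$, with the convention $\F_T=\F^X_T$. The spaces $L^2(\F_t)\ominus L^2(\F^X_t)$ are mutually orthogonal in a separable Hilbert space, so the complement of $D$ is countable. We prove (\ref{fixed}) for $t\in D$.

If $\xi$ is $\F^X_t$ measurable, we approximate it by bounded continuous functions of $X_{t_1},\dots,X_{t_k}$ with $t_i\le t$, as in \citet{Toldo}, and we get $\E[\xi|\F^n_t]\to\xi$. It remains to treat the case where $t<T$ and $\E[\xi|\F_t]=0$. By Lemma \ref{integrated},
$$\limsup_n\|\E[\xi|\F^n_t]\|_{L^2}^2\le\lim_n\frac1\delta\int_t^{t+\delta}\|\E[\xi|\F^n_s]\|_{L^2}^2\,ds\le\|\E[\xi|\F^X_{t+\delta}]\|_{L^2}^2.$$
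The right-hand side tends to $0$ with $\delta$, and (\ref{fixed}) follows.

Suppose now that $0\in D$ and that all $\F$ martingales are continuous. The passage to uniform convergence is classical \citep[see][]{Aldous89}. Put $M^n=\P[A|\F^n_\cdot]$ and $M=\P[A|\F_\cdot]$, and take a subdivision $(t_k)$ of $[0,T]$ inside $D$. Then $M^n_{t_k}\to M_{t_k}$ in $L^4$. By Doob's inequality,
$$\limsup_n\E\Big[\max_k\sup_{t_k\le t\le t_{k+1}}|M^n_t-M^n_{t_k}|^4\Big]\le\Big(\frac43\Big)^4\sum_k\E\big[|M_{t_{k+1}}-M_{t_k}|^4\big].$$
This tends to $0$ with the mesh, since $M$ is a bounded continuous martingale. Hence $\|M^n-M\|\cvp0$, and $\F^n\xrightarrow{w}\F$.


\section{Proof of the convergence $\Gamma_n(\gamma)\to\Gamma(\gamma)$}
\label{secval}

The values depend only on the laws of the processes \citep{LP}. By Skorokhod's representation theorem, we may assume that $X^n\cvp X$. Put $Y^n_t=\gamma(t,X^n_t)$ and $Y_t=\gamma(t,X_t)$. Then $\|Y^n-Y\|\to0$ in $L^2$.

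Take $0<t_1<\dots<t_m=T$ in $D$, and let $\delta$ be the mesh of $\{0,t_1,\dots,t_m\}$. Define
$$J^n_m=Y^n_T,\qquad J^n_k=\max\big(Y^n_{t_k},\E[J^n_{k+1}|\F^n_{t_k}]\big),$$
and define $J_k$ in the same way from $Y$ and $\F$. By (\ref{fixed}) and backward induction, $J^n_k\to J_k$ in $L^2$.

Now $\E[J^n_1]$ is the value when stopping is allowed only at the times $t_k$. Rounding a stopping time up to the next $t_k$ gives
$$|\Gamma_n(\gamma)-\E[J^n_1]|\le\E\Big[\sup_{|s-t|\le\delta}|Y^n_s-Y^n_t|\Big],$$
and likewise for $X$. Therefore
$$\limsup_n|\Gamma_n(\gamma)-\Gamma(\gamma)|\le2\,\E\Big[\sup_{|s-t|\le\delta}|Y_s-Y_t|\Big].$$
Letting $\delta\to0$ ends the proof of Theorem \ref{main}.
\findem

\begin{rem}
The same proof applies to path-dependent rewards. It only uses that $Y^n$ and $Y$ are uniformly bounded, c\`adl\`ag and adapted to $\F^n$ and $\F$, that $Y$ is continuous, and that $\|Y^n-Y\|\cvp0$.
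\end{rem}


\section{Criteria for the crossing property}
\label{seccross}

We use two \emph{model processes}: planar Brownian motion, and $(\beta_s,s)_{s\ge0}$ with $\beta$ a real Brownian motion. Both start at the origin.

\begin{lemme}
\label{blow}
Let $Z$ be a continuous process in $\R^2$ starting at $x$. Suppose that, in some chart centred at $x$, there are invertible linear maps $A_r$ such that $(A_rZ_{rs})_{s\le1}$ converges in law to a model process as $r\to0$. Then two independent copies of $Z$ almost surely cross on $[0,\delta]$, for every $\delta>0$.
\end{lemme}

\demo
Take first two independent copies of a model process. By scaling, the probability that they cross on $[0,\delta]$ does not depend on $\delta$. These events decrease as $\delta\downarrow0$, so by Blumenthal's law the probability is $0$ or $1$. By the Poincar\'e--Miranda theorem, two segments which meet transversally at interior points cross. The support of the law of the pair contains piecewise linear paths with two such segments. Since crossing is an open condition, the probability is positive, and so it is $1$.

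For $Z$, the portmanteau theorem now shows that the probability of crossing on $[0,r]$ tends to $1$ as $r\to0$. It is nondecreasing in $r$, so it equals $1$.
\findem

\begin{prop}
\label{elliptic}
The process $X$ is a crossing process in each of the following cases, where the equations have continuous coefficients and are solved in the weak sense:
\begin{itemize}
\item[i)] $dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t$ in the plane, with $\sigma\sigma^*(X_t)$ invertible for almost every $(t,\omega)$;
\item[ii)] $X_t=(S_t,t)$, where $dS_t=b(t,S_t)\,dt+\sigma(t,S_t)\,dW_t$ on the line, with $\sigma(t,S_t)\ne0$ for almost every $(t,\omega)$.
\end{itemize}
\end{prop}

\demo
The conditional law of $\theta_tX$ given $\F^X_t$ almost surely solves the martingale problem started from $X_t$ \citep[Chapter 6]{SV}. By continuity of the coefficients, Lemma \ref{blow} applies to this law for almost every $(t,\omega)$. We take $A_r=(r\sigma\sigma^*(X_t))^{-1/2}$ in the first case, and $A_r=\mathrm{diag}\big(r^{-1/2}\sigma(t,S_t)^{-1},\,r^{-1}\big)$ in the second.
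\findem

\noindent\textsc{Proof of the first assertion of Theorem \ref{horm}}\par
Let $\mu=\int_0^T\P[X_t\in\cdot\,]\,dt$. The small-time estimates below are local, so in making them we may assume that the $V_i$ have compact support. A smooth function is \emph{flat} at $x$ if it vanishes there together with all its derivatives.

\medskip
\emph{Step 1: a smooth function $\varphi$ is flat at $\mu$ almost every one of its zeros.} Apply Lebesgue's density theorem to the set $\{t:\varphi(X_t)=0\}$, and then the Markov property. We find that, for $\mu$ almost every zero $x$ of $\varphi$,
\begin{equation}
\label{density}
\limsup_{r\to0}\P_x[\varphi(X_r)=0]=1.
\end{equation}
Under $\P_x$, It\^o's formula reads
$$\varphi(X_r)=\sum_{i\ge1}\int_0^rV_i\varphi(X_s)\,dW^i_s+\int_0^r\Big(V_0\varphi+\frac12\sum_{i\ge1}V_i^2\varphi\Big)(X_s)\,ds.$$
So $r^{-1/2}\varphi(X_r)$ tends in law to a centred Gaussian variable with variance $\sum_{i\ge1}(V_i\varphi(x))^2$. By (\ref{density}), $V_i\varphi(x)=0$ for all $i\ge1$.

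Applying this to the functions $V_i\varphi$, we get $V_jV_i\varphi(x)=0$ for all $i,j\ge1$, at $\mu$ almost every zero $x$ of $\varphi$. At such a point $V_i\varphi(X_s)$ is $o(\sqrt s)$ in $L^2$, so $r^{-1}\varphi(X_r)\cvp V_0\varphi(x)$. By (\ref{density}), $V_0\varphi(x)=0$ as well.

By iteration, all the functions $V_{i_1}\cdots V_{i_k}\varphi$ vanish at $\mu$ almost every zero of $\varphi$. The rank is two $\mu$ almost everywhere, so $\nabla\varphi$ vanishes there too. We conclude by repeating the argument with the partial derivatives of $\varphi$.

\medskip
\emph{Step 2: the local form of the equation.} By Step 1, at $\mu$ almost every $x$ the rank is two and each function $D_{ij}=\det(V_i,V_j)$ is either nonzero or flat. Fix such an $x$.

The $D_{ij}$, $0\le i,j\le m$, are not all flat at $x$. Indeed, some $V_k(x)$ is nonzero, and we may choose a chart in which $V_k=\partial_1$. If all the $D_{ij}$ were flat, the second components of all the $V_j$ would be flat. So would those of all their brackets, and the rank would be one.

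If $D_{ij}(x)\ne0$ for some $i,j\ge1$, the diffusion matrix is invertible at $x$, and Lemma \ref{blow} applies to $\P_x$.

Otherwise, $D_{0k}(x)\ne0$ for some $k\ge1$. Take a chart centred at $x$ in which $V_k=\partial_1$. The second components of $V_1,\dots,V_m$ are flat at the origin, and that of $V_0$ has a value $c\ne0$ there. The martingale part of the second coordinate of $X$ on $[0,r]$ is then $O(r^{3/2})$ in $L^2$, and its It\^o drift at the origin is $c$. Hence
$$\big(r^{-1/2}X^{(1)}_{rs},\ r^{-1}X^{(2)}_{rs}\big)_{s\le1}\cvl(c'\beta_s,\,cs)_{s\le1},$$
with $c'\ge1$. Again Lemma \ref{blow} applies to $\P_x$.

After time $t$, the fork at $t$ consists of two independent samples of $\P_{X_t}$. So $X$ is a crossing process.
\findem


\section{Approximations for which $\Gamma_n(\gamma)\to\Pi(\gamma)$}
\label{secneg}

\subsection{Hiding the future in the state}

\begin{lemme}
\label{prophet}
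Let $C^n\cvl X$, where each $C^n$ takes its values in a finite set of continuous paths. Suppose that $\|X^n-C^n\|\cvp0$, and that $C^n$ is $\F^n_{t_n}$ measurable with $t_n\to0$. Then $X^n\cvl X$ and $\Gamma_n(\gamma)\to\Pi(\gamma)$ for every bounded continuous $\gamma$.
\end{lemme}

\demo
The convergence in law is clear. By tightness, $\sup_t|\gamma(t,X^n_t)-\gamma(t,C^n_t)|\to0$ in $L^1$. The first time at which $\gamma(t,C^n_t)$ attains its maximum over $[t_n,T]$ is an $\F^n$ stopping time. This gives $\liminf\Gamma_n(\gamma)\ge\Pi(\gamma)$. Conversely, $\Gamma_n(\gamma)\le\E[\sup_t\gamma(t,X^n_t)]$, which tends to $\Pi(\gamma)$.
\findem

Say that a continuous process in $\R^d$, $d\ge2$, can be \emph{separated} if its law is a weak limit of uniform laws on finite sets of paths, where the paths of each set are the restrictions to $[0,T]$ of smooth embeddings $[-1,T+1]\to\R^d$ with disjoint ranges.

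\begin{prop}
\label{arcs}
If $X$ can be separated, there are sequences $X^n\cvl X$ of both kinds described in Theorem \ref{three} such that $\Gamma_n(\gamma)\to\Pi(\gamma)$ for every bounded continuous $\gamma$.
\end{prop}

\demo
Fix disjoint embedded arcs $c_1,\dots,c_m$ and $\eps>0$. By Lemma \ref{prophet}, it suffices to find a process $Z$ of the required kind and distinct points $x_1,\dots,x_m$ such that $\P_{x_i}[\|Z-c_i\|>\eps]\le\eps$ for each $i$. We then take $Z_0$ uniform on the $x_i$.

\medskip
\emph{Lattice chains.} Choose a smooth compactly supported field $V$ such that $V(c_i(t))=c_i'(t)$ for all $i$ and $t\in[0,T]$. For small $a$, consider the chain on $a\Z^d$ with time step $h=a^{3/2}$ and
$$p(x,x\pm ae_j)=\frac1{2d}\pm\frac{\sqrt a}2\,V^{(j)}(x).$$
The mean of a step from $x$ is $hV(x)$. The martingale part has variance at most $a^2T/h=T\sqrt a$ at time $T$. Start the chain at a site nearest to $c_i(0)$. By the inequalities of Doob and Gronwall, it converges to $c_i$ uniformly in probability as $a\to0$.

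\medskip
\emph{Diffusions.} Choose $\eta<1/2$ such that each $c_i$ varies by at most $\eps/4$ on intervals of length $\eta$. Then choose $N$ with $4T/(N\eta)^2\le\eps/2$.

We first replace $c_i$ by an arc $\tilde c_i$ within $\eps/8$ of it, with $|\tilde c_i'|\ge N$. To do this, add $a\sin(kt)\,\mathbf n_i(t)$ to $c_i(t)$, where $\mathbf n_i$ is a smooth unit normal field. For $a$ small and any $k$, the new arcs are embedded and disjoint, because they are graphs in disjoint tubular neighbourhoods. Fix a fine subdivision of $[-1,T+1]$. For $k$ large, the length of a new arc over each cell exceeds $N$ times the length of the cell. A smooth reparametrization fixing the points of the subdivision then gives speed at least $N$.

For $x$ near $\tilde c_i$, let $s(x)$ be the parameter of the nearest point of the arc, and let $q(x)=x-\tilde c_i(s(x))$. Choose $r\le\eps/4$ so small that the tubes $\{|q|\le r,\ -\frac12\le s\le T+\frac12\}$ are disjoint, and that on them $s$ is smooth with $0<|\nabla s|\le2/N$. We have $\nabla s\perp q$ and $\nabla|q|^2=2q$. Let $b$ be a smooth compactly supported field which is given on the tubes by
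$$b=\Big(1-\frac12\Delta s\Big)\frac{\nabla s}{|\nabla s|^2}-\lambda q.$$
On the tubes, the generator $\mathcal A=\frac12\Delta+b\cdot\nabla$ satisfies
$$\mathcal As=1,\qquad\mathcal A|q|^4\le C|q|^2-4\lambda|q|^4\le\frac{C^2}{16\lambda},$$
where $C$ does not depend on $\lambda$.

Start $Z$ at $\tilde c_i(0)$, and stop it when it leaves the tube or at time $T$. Up to that time, $s(Z_t)-t$ is a martingale with variance at most $4T/N^2$. So it stays in $[-\eta,\eta]$ with probability at least $1-\eps/2$, and on this event $Z$ does not reach the ends of the tube. The probability that $|q(Z)|$ reaches $r$ is at most $C^2T/(16\lambda r^4)$, which is less than $\eps/2$ for large $\lambda$. Outside these two exceptional events, $\|Z-c_i\|\le r+\eps/8+\eps/4\le\eps$.
\findem

\begin{lemme}
\label{gap}
If $\F_0$ is trivial and $X$ is not deterministic, then $\Gamma(\gamma)<\Pi(\gamma)$ for some bounded continuous $\gamma$.
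\end{lemme}

\demo
Choose $t>0$ and a continuous $f:\R^d\to[0,1]$ such that $f(X_t)$ is not almost surely constant. Let $e=\E[f(X_t)]$. For $\eta<t/2$, put
$$\gamma(s,x)=e\,(1-s/\eta)^++f(x)\,(1-|s-t|/\eta)^+.$$
Then $\Pi(\gamma)\ge\E[\max(e,f(X_t))]>e$. Distinguishing the events $\{\tau\le\eta\}$ and $\{\tau>\eta\}$, we get
$$\Gamma(\gamma)\le\E\Big[\max\Big(e,\ \E\big[\sup_{|s-t|\le\eta}f(X_s)\,\big|\,\F_\eta\big]\Big)\Big].$$
This bound tends to $e$ as $\eta\to0$.
\findem

\subsection{Proof of Theorem \ref{three}}

The law of $X$ is a weak limit of uniform laws on finite families of smooth paths. When $d\ge3$, Whitney's theorem states that every smooth map from a compact one-dimensional manifold to $\R^d$ is a uniform limit of embeddings \citep[Chapter 2]{Hirsch}. Applied to a disjoint union of intervals, it shows that $X$ can be separated. Proposition \ref{arcs} and Lemma \ref{gap} give the result.
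\findem

\subsection{End of the proof of Theorem \ref{horm}}

Assume that the $V_i$ are analytic. If the rank at $x_0$ is zero, $X$ is constant. Otherwise, we check that the rank is constant along $X$.

The function $g=\sum_i|V_i|^2$ satisfies $|V_jg|+|V_j^2g|\le Cg$ on compact sets. So $\log g(X)$ has locally bounded It\^o coefficients, and $X$ never reaches the set $\{g=0\}$ of points of rank zero.

Near any other point, take an analytic rectangular chart in which some $V_k$ equals $\partial_1$. At a point of rank one, the iterated brackets with $\partial_1$ show that the second components of the $V_j$ vanish together with all their derivatives in $x_1$. By analyticity, they vanish on the whole horizontal segment through this point. Thus the points of rank one form a relatively closed union of horizontal segments, to which all the $V_j$ are tangent. While $X$ is in the chart, it cannot leave such a segment, by pathwise uniqueness. Nor can it leave a complementary strip through a bounding segment, because the logarithm of its distance to that segment has locally bounded It\^o coefficients. So the rank is constant along $X$.

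If the rank at $x_0$ is two, the first assertion of the theorem now applies. A deterministic process is trivially a crossing process. Hence iii) implies ii). By Theorem \ref{main}, ii) implies i).

Suppose that iii) fails, so that the rank at $x_0$ is one and $X$ is not deterministic. By the above, $X$ moves continuously on the integral curve through $x_0$ obtained by joining the segments. This curve is the leaf of $x_0$ in the sense of \citet{Nagano}, and it is an injectively immersed line or circle. So $X=\phi(\Lambda)$, where $\Lambda$ is a continuous real process and $\phi:\R\to\R^2$ is an immersion which parametrizes the leaf, periodically in the case of a circle. Let $\mathbf n$ be a smooth unit normal field along $\phi$. Approximate the law of $\Lambda$ by the uniform law on smooth paths $z_1,\dots,z_k$, and put
$$c_i(t)=\phi(z_i(t))+a\,\big(i(T+3)+t\big)\,\mathbf n(z_i(t)),\qquad-1\le t\le T+1.$$
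The compact part of the leaf that is visited has a tubular neighbourhood, which contains the $c_i$ for small $a>0$. The normal coordinates of the $c_i$ have positive derivatives and disjoint ranges. So the $c_i$ are disjoint embeddings, and $X$ can be separated. By Blumenthal's law, $\F_0$ is trivial. Proposition \ref{arcs} and Lemma \ref{gap} show that i) fails.
\findem


\section{Proof of the inequality $|\Gamma^Z(\gamma)-\Gamma^B(\gamma)|\le C\eps^\alpha$}
\label{secrate}

We may assume that $\eps$ is small, in terms of $K$ and $T$. We put
$$r=\delta=\eps^{1/2},\qquad\eta=\eps^{1/10}.$$
The letter $c$ denotes positive absolute constants, and $C$ denotes constants depending on $K$ and $T$.

A compact set \emph{surrounds} a point if the point is not in the unbounded component of its complement. Two connected compact sets which each surround a point of the other must meet. Otherwise each would lie in a bounded component of the complement of the other, and the maximum of the first coordinate on each would be strictly smaller than on the other.

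\begin{lemme}
\label{loop}
With probability at least $1-C\eps^c$, the range of every continuous path within $r$ of $B$ on $[0,\delta]$ surrounds every point within $2r$ of $B_0$.
\end{lemme}

\demo
Take $B_0=0$ and $R\ge2r$. Consider the event that, between its exit times from $[-R,R]^2$ and from $[-5R,5R]^2$, $B$ traverses lengthwise the rectangle $[-4R,4R]\times[2R,3R]$ and its three images under quarter turns. By scaling and the strong Markov property, this event has conditional probability at least $c$, given the past at the first exit time. On this event, any path within $r$ of $B$ traverses lengthwise $[-\frac72R,\frac72R]\times[\frac32R,\frac72R]$ and its three images. These four traversals surround $[-R,R]^2$.

We use the scales $R=2r\,5^j\le\eps^{3/8}$, of which there are at least $c\log(1/\eps)$. All the corresponding events fail with probability at most $\eps^c$. By Markov's inequality, $B$ stays in $[-5\eps^{3/8},5\eps^{3/8}]^2$ until time $\delta$ with probability at most $C\eps^{3/4}/\delta=C\eps^{1/4}$.
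\findem

Let $(Q_t)$ be the Brownian semigroup and $\G$ the filtration of $Z$.

\begin{lemme}
\label{onestep}
There is an absolute $\kappa\in(0,1/20]$ such that, if $f$ is $1$-Lipschitz, $|f|\le1$, $t,\Delta\ge0$ and $t+\Delta+2\eta\le T$, then
$$\E\big|\E[f(Z_{t+\Delta})|\G_t]-Q_\Delta f(Z_t)\big|\le C\eps^\kappa.$$
\end{lemme}

\demo
Apply Lemma \ref{osc} to $F(w)=\eta^{-1}\int_0^\eta f(w_{\Delta+a})\,da$, with $L=2/\eta$. There is $s\in[t,t+\eta]$ such that $\E[\rho_s^2]\le C\delta/\eta^2$, and therefore $\P[\rho_s>\eta]\le C\eps^{1/10}$. Let $\Omega_0$ be the event that $\rho_s\le\eta$, that $\|Z-B\|\le\eps$, and that $\theta_sB$ has the property in Lemma \ref{loop}. Then $\P[\Omega_0]\ge1-C\eps^c$.

On $\Omega_0$, the trace of $Z$ on $[s,s+\delta]$ is the range of a path within $3\eps\le r$ of $\theta_sB$. So it surrounds every point within $r$ of $Z_s$. Two outcomes of $\Omega_0$ whose values of $Z_s$ are within $r$ of each other thus have traces that meet. Put $A=Z_s(\Omega_0)$. By (\ref{contact}),
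$$|u(x)-u(x')|\le2\eta\qquad\text{for }x,x'\in A\text{ with }|x-x'|\le r.$$
Let $v(x)=\eta^{-1}\int_0^\eta Q_{\Delta+a}f(x)\,da$ and $\varphi=u-v$. Since $v$ is $1$-Lipschitz and $|\varphi|\le2$, we have $|\varphi(x)-\varphi(x')|\le2\eta+4|x-x'|/r$ for all $x,x'\in A$. Let $\psi$ be the function
$$x\mapsto\inf_{x'\in A}\big(\varphi(x')+4|x-x'|/r\big),$$
truncated to $[-2,2]$. It is $4/r$-Lipschitz, and $|\psi-\varphi|\le2\eta$ on $A$. Using (\ref{markov}), we obtain
$$\E[\varphi(Z_s)^2]\le\E\big[(F(\theta_sZ)-v(Z_s))\,\psi(Z_s)\big]+2Lh+4\eta+8\,\P[\Omega_0^c].$$
The expectation on the right vanishes if $Z$ is replaced by $B$, and this replacement changes it by at most $C\eps/r$. Hence $\E|u(Z_s)-v(Z_s)|\le C\eps^c$.

By comparison with $B$, both $\E|f(Z_{t+\Delta})-F(\theta_sZ)|$ and $\E|v(Z_s)-Q_\Delta f(Z_t)|$ are at most $C\sqrt\eta$. We conclude by using (\ref{markov}) at time $s$ and conditioning on $\G_t$.
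\findem

We can now prove Theorem \ref{rate}. Take $m=\lceil\eps^{-\kappa/2}\rceil$, $\Delta=T/(m+1)$, and $t_k=k\Delta$ for $0\le k\le m$. For small $\eps$ we have $\Delta\ge2\eta$. Define
$$f_m=\gamma(t_m,\cdot),\qquad f_k=\max\big(\gamma(t_k,\cdot),Q_\Delta f_{k+1}\big).$$
These functions are $1$-Lipschitz and bounded by $1$. Let $(J_k)$ be the Snell envelope of $(\gamma(t_k,Z_{t_k}))_{k\le m}$ for $(\G_{t_k})$. Lemma \ref{onestep} and backward induction give $\E|J_0-f_0(Z_0)|\le Cm\eps^\kappa$. Also $\E|f_0(Z_0)-f_0(B_0)|\le3\eps$.

The numbers $\E[J_0]$ and $\E[f_0(B_0)]$ are the values for $Z$ and $B$ when stopping is restricted to the $t_k$. Round a stopping time up to the next $t_k$, or replace it by $t_m$ if it exceeds $t_m$. The result is a stopping time within $\Delta$ of the first. By the modulus of continuity of $B$, the restriction therefore changes each value by at most $C(\Delta^{1/3}+\eps)$. Theorem \ref{rate} follows, with $\alpha=\kappa/6$.
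\findem


\section{Applications}
\label{appl}

\subsection{Application to discretizations}

\begin{prop}
Let $X^n$ be time-homogeneous chains on $a_n\Z^2$, with time steps $h_n\to0$, converging in law to a continuous crossing process. Assume one of the following:
\begin{itemize}
\item[-] the chains stay put or move to nearest neighbours;
\item[-] each coordinate moves by at most $R$ sites in one step, and each of the four nearest-neighbour moves has probability at least $p_0>0$, where $R$ and $p_0$ do not depend on $n$.
\end{itemize}
Then $\Gamma_n(\gamma)\to\Gamma(\gamma)$ for every bounded continuous $\gamma$.
\end{prop}

\demo
In the first case the graph is planar. In the second, suppose that the segments of two moves meet. Their starting points are then joined by at most $4R$ nearest-neighbour steps. So Definition \ref{planar}(c) holds for any $K\ge\max(4R,p_0^{-4R})$. Theorem \ref{main} applies.
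\findem

No local consistency is required. For instance, take a nearest-neighbour walk in any fixed environment on $\Z^2$. If it satisfies an invariance principle from one starting point, with a nondegenerate Brownian limit, then the values of its optimal stopping problems converge to the Brownian values.

\subsection{Application to financial models}

Let the price of an asset solve $dS_t=b(t,S_t)\,dt+\sigma(t,S_t)\,dW_t$, with $S_0=s_0$. Assume that the coefficients are continuous and that $\sigma(t,S_t)\ne0$ for almost every $(t,\omega)$. This includes the Black--Scholes model. The discounted payoff of an American put is an example of a bounded continuous reward.

A \emph{recombining binomial tree} with time step $h$ has nodes $s_{k,0}<\dots<s_{k,k}$ at time $kh$. From $s_{k,j}$ the price moves to $s_{k+1,j}$ or to $s_{k+1,j+1}$, with probabilities depending on $(k,j)$. \citet{Toldo} treats the Cox--Ross--Rubinstein tree by using the independence of its increments. Here the nodes and the probabilities are arbitrary.

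\begin{prop}
If recombining binomial trees $S^n$, with $h_n\to0$, converge in law to $S$, then $\Gamma_n(\gamma)\to\Gamma(\gamma)$ for every bounded continuous $\gamma$.
\end{prop}

\demo
The pair $(S^n_{kh_n},kh_n)$ is a time-homogeneous chain on a graph embedded in the plane with straight edges. It has the same filtration as $S^n$. It converges in law to $(S_t,t)$, which is a crossing process by Proposition \ref{elliptic}. Theorem \ref{main} applies.
\findem

With a third branch, two trajectories can pass each other without sharing a node, and the conclusion fails.

\begin{prop}
There are time-inhomogeneous chains $S^n$ on $s_0+a_n\Z$, started at $s_0$, with steps in $\{-a_n,0,a_n\}$, such that $S^n\cvl S$ and $\Gamma_n(\gamma)\to\Pi(\gamma)$ for every bounded continuous $\gamma$.
\end{prop}

\demo
Take $s_0=0$, and approximate the law of $S$ by the uniform law on continuous paths $c_1,\dots,c_m$ starting at $0$. Given $\eps>0$, divide $[0,T]$ into periods on which each $c_i$ varies by at most $\eps$. Put $a=\eps/(2m)$, and place $m$ particles at the sites $0,a,\dots,(m-1)a$.

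In each period the particles move in turn. Particle $i$ goes one site at a time to a site nearest to the value of $c_i$ at the end of the period. It exchanges places with any particle in its way. Choose the time step $h$ so small that all these moves fit in half a period, and let the particles rest during the remaining time.

One particle's trip displaces any other particle by at most $a$. So particle $i$ always stays within $\eps+2ma=2\eps$ of $c_i$. At each time the particles occupy distinct sites. The rule ``follow the particle which occupies the current site'' therefore defines a Markov chain with steps in $\{-a,0,a\}$.

We precede this chain by $m-1$ steps in $\{0,a\}$ which spread the starting point uniformly over the $m$ initial sites, as in P\'olya's urn. For $h$ small they also fit in the first period. The particle that is followed is then known at time $(m-1)h$, which is as small as we wish. Lemma \ref{prophet} ends the proof.
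\findem

These trinomial trees are not required to be risk-neutral, and many of their branches have probability zero. If all three branches have probability at least $p_0>0$, uniformly in $n$, then Definition \ref{planar}(c) holds in space-time with a common $K$. Theorem \ref{main} then gives convergence of the values again.


\end{document}
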